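# Non-commuting gains make consensus + innovations estimation exponentially sensitive to link disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus + innovations estimators allow each agent its own positive definite gain matrix, and existing tuning rules constrain these matrices only through their eigenvalues. We ask whether the eigenvectors matter, and show that on switching undirected networks they decide how strongly bounded link disturbances can be amplified. For $n$ agents with commuting gains, the worst-case amplification by the consensus term is $O(n)$. Any two non-commuting gains, each used by a fixed fraction of the agents, make it exponential in $n$. Over all gains with condition number at most $\kappa$, its logarithm is of exact order $\ln n+n\ln\kappa$, and for large $\kappa$ the growth factor per agent is of exact order $\sqrt\kappa$. Up to a polynomial factor, this amplification equals the peak gain of the full estimator at high consensus gain. In contrast, the convergence time is polynomial in $n$ for fixed $\kappa$, however large the consensus gain. The upper bound rests on a Lyapunov function defined as a maximum over partitions of the network.

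## I. Introduction

### A. Motivation and literature review

In consensus + innovations (C+I) estimation [2], each sensor corrects its estimate using its own measurements and the estimates of its neighbors. In continuous time, exponential convergence holds under cooperative persistency of excitation (cPE) when all agents share a scalar gain [3], [4]. Lorenz-Meyer, Rueda-Escobedo, Moreno and Schiffer [1] give each agent a gain matrix $\Gamma_i$ and add a consensus gain $\alpha$. They construct a strong Lyapunov function (LF) and derive a convergence rate, an input-to-state stability gain and an $\mathcal L_2$-gain tuning rule. The rule prescribes an interval for the eigenvalues of the $\Gamma_i$ and leaves the eigenvectors free. The guaranteed rate tends to zero as $\alpha\to\infty$. For general persistently excited gradient flows, some loss of rate at high gain is unavoidable [5].

Bounded disturbances in consensus networks are studied in [6]–[8] for scalar weights. Matrix scalings on fixed graphs are studied in [9], [10]. With scalar gains, each agent moves toward the convex hull of its neighbors. With matrix gains this is no longer true.

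The closest results that do not need the convex hull property concern projections applied in arbitrary order. Meshulam [11] proved that such orbits are bounded for finitely many affine subspaces, and recent extensions appear in [12], [13]. Güntürk and Thao [14] bound the path length for linear subspaces, with constants that grow at least exponentially in the number of subspaces. These results do not say whether a network with fixed, well-conditioned gains can exhibit exponential growth. The known exponential lower bounds for scalar averaging on undirected graphs [15], [16] rely on updates with no common conserved weighted mean, whereas the C+I consensus term conserves one.

This leaves a question that, to our knowledge, has not been posed: *does the robustness of the estimator depend on how the agents' gain matrices are oriented relative to each other?*

### B. Contributions

We answer this question for the peak gain from link disturbances to estimation errors.

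- We prove a convergence rate that is uniform in $\alpha\ge1$ and inverse polynomial in $n$, for arbitrary gain matrices of bounded condition number $\kappa$. This reduces the high-gain peak gain to an amplification factor $A$ of the consensus term.
- We construct an LF that cannot increase under any switching or any unit link disturbance. It gives $A\le\sum_{l=1}^{n-1}\kappa^{l/2}$ in every parameter dimension.
- We show that the logarithm of this bound has the correct order for all $\kappa\ge1$, and that its base $\sqrt\kappa$ is correct up to a factor of 8.
- We prove a dichotomy: commuting gains give linear growth, and every non-commuting pair gives exponential growth. One disturbed link suffices.

Section II introduces the model and Section III states the results. Section IV gives an example, Section V concludes, and Section VI contains the proofs.

### Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $|B|$ for the cardinality of a set, and $\lambda_2$ for the second smallest eigenvalue. Matrix inequalities refer to the semidefinite order. Sums of sets are Minkowski sums.

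## II. C+I estimation with disturbed links

The agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, communicate over a piecewise constant undirected graph with Laplacian $L(t)$ and neighbor sets $\mathcal N_i(t)$. Agent $i$ measures $C_i(t)\theta$, where $\theta\in\mathbb R^N$. Let $x_i=\hat\theta_i-\theta$ be its estimation error and $W_i=\Gamma_i^{-1}$. With link disturbances, the estimator of [1] has the error dynamics

$$W_i\dot x_i=-\alpha\sum_{j\in\mathcal N_i(t)}(x_i-x_j-\delta_{ij})-C_i^\top C_ix_i. \tag{1}$$

As in [1], the disturbance enters through the incidence matrix, so $\delta_{ji}=-\delta_{ij}$. We measure it in the units of $\theta$. The corresponding output disturbance in [1] is $\sqrt\alpha\,\delta$. A measurable disturbance is *admissible* if $\|\delta_{ij}(t)\|\le1$ for all $i,j,t$.

**Assumption 1.** The matrices $W_i$ are symmetric and satisfy $I_N\le W_i\le\kappa I_N$.

A common factor of the gains can be absorbed into $\alpha$ and the regressors. Thus Assumption 1 only says that $\bar\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_n)$ is positive definite with condition number at most $\kappa$.

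Dropping the innovations and rescaling time gives

$$W_i\dot x_i=-\sum_{j\in\mathcal N_i(t)}(x_i-x_j-\delta_{ij}). \tag{2}$$

The *amplification* $A(\bar\Gamma)$ is the supremum of $\|x_i(t)\|$ over all $i$, $t$, graph signals and admissible disturbances, where $x$ solves (2) with $x(0)=0$. It is invariant under scaling of $\bar\Gamma$.

We put $\|x\|_W^2=\sum_i x_i^\top W_ix_i$ and, for nonempty $B\subseteq\mathcal V$,

$$W_B=\sum_{i\in B}W_i,\qquad c_B=W_B^{-1}\sum_{i\in B}W_ix_i,\qquad E_B=c_B^\top W_Bc_B .$$

We use three elementary properties of (2). It is invariant under a common translation of all $x_i$. Links inside $B$ do not change the weighted mean $c_B$, even when they are disturbed. Finally, the $W$-distance between two solutions with the same graph signal and disturbance is nonincreasing.

## III. Main results

**Assumption 2.** There are positive constants $T,\iota,r_2,r_3,\underline\lambda$ such that, for all $t\ge0$:

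- (A2.1) $\int_t^{t+T}\sum_iC_i^\top C_i\,ds\ge\iota I_N$.
- (A2.2) $\|C_i^\top(t)C_i(t)\|\le r_2$ for all $i$.
- (A2.3) $\lambda_2\big(\int_t^{t+T}L\,ds\big)\ge\underline\lambda$ and $\|L(t)\|\le r_3$.
- (A2.4) $r_3\ge4$, and some fixed graph has a Laplacian $L_0$ with $\|L_0\|\le r_3$ and $T\lambda_2(L_0)\ge2\underline\lambda$.

Conditions A2.1–A2.3 are those of [1]. Condition A2.4 is needed only for lower bounds, and ensures that A2.3 leaves room for switching. A path graph can serve as $L_0$ if $\underline\lambda\le2T/n^2$.

For given gains and regressors, the *peak gain* $\gamma_\infty(\alpha)$ is the supremum of $\|x_i(t)\|$ over all $i$, $t$, graph signals satisfying A2.3 and admissible disturbances, where $x$ solves (1) with $x(0)=0$.

### A. Reduction to the consensus term

We first show that agents which interact only at short range cannot travel far, however strong the interaction is.

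**Lemma 1.** *Under Assumption 1, let $W_i\dot\xi_i=\sum_jf_{ij}$ on $[t_0,t_1]$, where the $f_{ij}=-f_{ji}$ are integrable and $f_{ij}(t)=0$ whenever $\|\xi_i(t)-\xi_j(t)\|>s$. Then*
$$\|\xi_i(t_1)-\xi_i(t_0)\|\le2(n^{\kappa+2}-1)s\quad\text{for all }i.$$

Lemma 1 lets us bound displacement by dissipated energy. Inequalities of that type are known for products of projections [17]. What matters here is that the constant is polynomial in $n$. Define

$$\sigma=4n^{2\kappa+5}\big(3+\sqrt{nr_2T}\big)^2,\qquad \omega=\max\Big\{\frac{2n}{\iota},\ \frac{1+2nr_2T/\iota}{\underline\lambda}\Big\},$$

$$\mu=\frac1{\kappa\omega\,(1+T(r_2+r_3)\sigma)},\qquad \nu=1+\frac2\mu .$$

These constants do not depend on $\alpha$. For fixed $\kappa$, $\nu$ is bounded by a polynomial in $n,T,r_2,r_3,1/\iota$ and $1/\underline\lambda$.

**Theorem 1.** *Consider (1) under Assumptions 1 and 2, with $\alpha\ge1$.*

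*(i) If $\delta=0$, then $\|x(t+T)\|_W^2\le(1-\mu)\|x(t)\|_W^2$. The $\mathcal L_2$-gain from $\sqrt\alpha\,\delta$ to $x$ is at most $\nu\sqrt T$.*

*(ii) The peak gain satisfies*
$$\gamma_\infty(\alpha)\le\nu\min\Big\{\sqrt n\,(\sqrt\kappa+r_2T)\,A(\bar\Gamma),\ n\sqrt{\alpha T}\Big\},\qquad \liminf_{\alpha\to\infty}\gamma_\infty(\alpha)\ge A(\bar\Gamma).$$

The lower bound holds for all regressors satisfying Assumption 2, even if every agent could identify $\theta$ alone.

### B. A Lyapunov function built from partitions

The energy $\|x\|_W^2$ is not monotone along (2), because a disturbed link between agents that nearly agree generates energy. We therefore group the agents into clusters and replace the internal energy of each cluster by a fixed allowance. Let

$$\rho_m=\sum_{l=1}^{m-1}\kappa^{l/2},\qquad g_m=\sum_{k=1}^m\rho_k^2,$$

so that $\rho_1=g_1=0$. Define the convex function

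$$U(x)=\max_{\pi}\sum_{B\in\pi}\big(E_B(x)+g_{|B|}\big), \tag{3}$$

where $\pi$ ranges over the partitions of $\mathcal V$.

**Theorem 2.** *Under Assumption 1, $U$ is nonincreasing along (2) for every graph signal and every admissible disturbance. If $x(0)=0$, then $\|x(t)\|_W^2\le g_n$ for all $t$. Moreover,*
$$A(\bar\Gamma)\le\rho_n\le(n-1)\kappa^{(n-1)/2}.$$

### C. Exponential amplification

For $B\subseteq\mathcal V$, let $\mathcal R(B)$ be the closure of the set of states of (2) reachable from $0$ with admissible disturbances and links inside $B$. Let
$$\mathcal K(B)=\{x_i:\ x\in\mathcal R(B),\ i\in B\}.$$
This set is invariant under multiplication by numbers in $[-1,1]$, and its elements have norm at most $A(\bar\Gamma)$. All our lower bounds use the fact that $B$ can copy any of these errors to further agents.

**Lemma 2.** *Let $B,Q$ be disjoint and nonempty, and let $y_v\in\mathcal K(B)$ for $v\in Q$. Then $\mathcal R(B\cup Q)$ contains the state with*
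$$x_i=c\quad(i\in B),\qquad x_v=c+y_v\quad(v\in Q),\qquad c=-W_{B\cup Q}^{-1}\sum_{v\in Q}W_vy_v .$$

Let $A_n(\kappa)$ be the supremum of $A(\bar\Gamma)$ over all gains satisfying Assumption 1.

**Theorem 3.** *Let $N\ge2$.*

*(i) If $\kappa>1$ and $\varepsilon=(\kappa-1)/(\kappa+1)$, then $A_n(\kappa)\ge\frac12\,(5/4)^{\lfloor\varepsilon(n-2)/200\rfloor}$.*

*(ii) If $\kappa\ge144$ and $n\ge4$, then $A_n(\kappa)\ge(\sqrt\kappa/8)^{n-3}$.*

Theorem 3 uses specially chosen gains. The next result shows that exponential growth requires only a failure of commutativity.

**Theorem 4.** *Let Assumption 1 hold.*

*(i) If the $\Gamma_i$ commute pairwise, then $A(\bar\Gamma)\le\frac12\kappa\sqrt N(n-1)$. If they are all equal, then $\frac12(n-1)\le A(\bar\Gamma)\le\frac12\sqrt N(n-1)$.*

*(ii) Suppose that $\Gamma'\Gamma''\ne\Gamma''\Gamma'$ and that each of $\Gamma',\Gamma''$ is the gain of at least $m\ge2$ agents. There are $\beta_0,\beta_1,\beta_2>0$, depending only on $\Gamma',\Gamma'',\kappa$, such that*
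$$A(\bar\Gamma)\ge\beta_0\,\mathrm e^{\beta_1m}.$$
*Under Assumption 2 there is also $\alpha_0$, depending only on $\Gamma',\Gamma'',\kappa,r_2,T$, such that*
$$\gamma_\infty(\alpha)\ge\beta_0\min\big\{\mathrm e^{\beta_1m},\ (\alpha/\alpha_0)^{\beta_2}\big\}\quad\text{for all }\alpha\ge\alpha_0 .$$

**Corollary 1.** *There is an absolute constant $\beta>0$ such that, for all $N\ge2$, $n\ge4$ and $\kappa\ge1$,*
$$\beta\,(\ln n+n\ln\kappa)\le\ln A_n(\kappa)\le\ln n+\tfrac n2\ln\kappa .$$
*In particular, eigenvalue bounds alone guarantee polynomial amplification if and only if $\kappa=1+O(\ln n/n)$.*

**Remark 1.** For fixed $\alpha$, Theorem 1 bounds the peak gain polynomially. With non-commuting gains, it grows at least like a power of $\alpha$ until it reaches a level exponential in $m$. With commuting gains, it stays polynomially bounded for all $\alpha\ge1$.

**Remark 2.** The role of commutativity has a counterpart in reaction–diffusion systems, where the normals of an invariant region must be left eigenvectors of the diffusion matrix [18].

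## IV. Application example

Let $N=2$ and consider

$$W_\pm=\begin{bmatrix}a^2&\pm a\\ \pm a&2\end{bmatrix},\qquad W'_\pm=\begin{bmatrix}2&\pm a\\ \pm a&a^2\end{bmatrix}. \tag{4}$$

All four matrices have trace $a^2+2$ and determinant $a^2$. Every assignment of them to the agents therefore gives $\bar\Gamma$ the same spectrum, and no condition on eigenvalues can tell two assignments apart.

Take $a=45$ and twelve agents. If every agent uses $W_+$, Theorem 4(i) gives $A(\bar\Gamma)\le11/\sqrt2<8$. For the assignment constructed in the proof of Theorem 3(ii), inequality (10) below gives $A(\bar\Gamma)\ge10^9$. By Theorem 1(ii), the second estimator has $\liminf_{\alpha\to\infty}\gamma_\infty(\alpha)\ge10^9$, however well its regressors are excited.

## V. Conclusions

The relative orientation of the gain matrices separates linear from exponential amplification of link disturbances. The convergence time and the $\mathcal L_2$-gain in the normalization of [1] remain polynomial in both cases, so they do not reveal the difference. When a large consensus gain is used on a switching network, eigenvalue-based tuning should therefore be combined with a common eigenbasis for all gains.

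Our bounds concern worst-case switching. They determine the exponential growth rate up to an absolute factor, but not its exact value or the best exponent $\beta_2$.

## VI. Proof of the main results

### A. Proof of Lemma 1

We use induction over the growth of the interaction graph, in the spirit of [11], [15]. Put $p=\kappa+2$. Two agents *meet* at time $t$ if $\|\xi_i(t)-\xi_j(t)\|\le s$. Call $B$ a *cluster* on $[t',t'']$ if the pairs in $B$ that meet during this interval form a connected graph on $B$, and $f_{ij}=0$ almost everywhere on the interval for $i\in B$, $j\notin B$. The weighted mean $c_B$ of $\xi$ over a cluster is constant.

We claim that a cluster of size $m$ satisfies
$$\|\xi_i-c_B\|\le(m^p-1)s\quad(i\in B)$$
at both $t'$ and $t''$. This is trivial for $m=1$. In the induction step, time reversal shows that it suffices to treat $t'$.

Weight each meeting pair by its first meeting time in the interval, and take a minimum spanning tree of $B$. Delete an edge of largest weight $\tau$. This leaves parts $B_1,B_2$ of sizes $m_1\ge m_2$. By minimality, no pair across the two parts meets in $[t',\tau)$, so both parts are clusters on $[t',\tau]$. Applying the induction hypothesis at time $\tau$ to the endpoints of the deleted edge gives
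$$\|c_{B_1}-c_{B_2}\|\le(m_1^p+m_2^p-1)s .$$

Let $q=m_2/m\le\frac12$. We have $c_B-c_{B_1}=W_B^{-1}W_{B_2}(c_{B_2}-c_{B_1})$ and $\|W_B^{-1}W_{B_2}\|\le\kappa q$. The induction hypothesis at $t'$ now yields, for $i$ in either part,

$$\begin{aligned}\|\xi_i(t')-c_B\|&\le\big[m_2^p-1+(1+\kappa q)(m_1^p+m_2^p-1)\big]s\\&\le\Big[m^p\big((1+\kappa q)(1-q)^p+(2+\kappa q)q^p\big)-1\Big]s .\end{aligned}$$

Since $(1+\kappa q)(1-q)^\kappa\le1$, we have $(1+\kappa q)(1-q)^p\le1-q$. Also $(2+\kappa q)q^p\le(2+\kappa/2)2^{-\kappa-1}q\le q$. This proves the claim.

Each connected component of the graph of pairs meeting in $[t_0,t_1]$ is a cluster. The claim at the two endpoints gives the lemma. ∎

### B. Proof of Theorem 1

Write $\bar L=L\otimes I_N$ and $\bar C=\operatorname{diag}(C_1,\dots,C_n)$.

*Displacement.* Let $\delta=0$, fix $t$, and put
$$J=\int_t^{t+T}x^\top(\alpha\bar L+\bar C^\top\bar C)x\,d\tau,$$
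so that $\|x(t+T)\|_W^2=\|x(t)\|_W^2-2J$. We show that

$$\|x(\tau)-x(t)\|^2\le\sigma J\qquad(t\le\tau\le t+T). \tag{5}$$

If $J=0$, then $x$ is constant on the window. Otherwise, set $f_{ij}=-\alpha(x_i-x_j)$ on the active links with $\|x_i-x_j\|\le\sqrt J$, and $f_{ij}=0$ for all other pairs. Write $W_i\dot x_i=\sum_jf_{ij}+h_i$ and $H=\int_t^{t+T}\sum_i\|h_i\|\,d\tau$.

On the remaining active links, $\|x_i-x_j\|\le\|x_i-x_j\|^2/\sqrt J$, so these links contribute at most $2\sqrt J$ to $H$. By the Cauchy–Schwarz inequality, the innovations contribute at most $\sqrt{nr_2TJ}$.

The functions $\xi_i(\tau)=x_i(\tau)-\Gamma_i\int_t^\tau h_i$ satisfy the hypothesis of Lemma 1 with $s=\sqrt J+H$. Hence
$$\|x_i(\tau)-x_i(t)\|\le H+2(n^{\kappa+2}-1)s\le2n^{\kappa+2}\big(3+\sqrt{nr_2T}\big)\sqrt J,$$
which implies (5).

*Decay.* As in [1], [3], decompose a constant vector as $v=\mathbf 1_n\otimes u+v^\perp$ with $\sum_iv_i^\perp=0$. With integrals over $[t,t+T]$, Assumption 2 gives
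$$\underline\lambda\|v^\perp\|^2\le\int v^\top\bar Lv,\qquad \iota\|u\|^2\le2\int\|\bar Cv\|^2+2r_2T\|v^\perp\|^2 .$$
Therefore
$$\|v\|^2=n\|u\|^2+\|v^\perp\|^2\le\omega\int v^\top(\bar L+\bar C^\top\bar C)v .$$
Take $v=x(t)=x(\tau)+(x(t)-x(\tau))$. By (5) and $\alpha\ge1$,
$$\|x(t)\|_W^2\le\kappa\omega\big(2J+2T(r_2+r_3)\sigma J\big)=2J/\mu .$$
This is the decay estimate in (i).

*Upper bounds on the gains.* Split $\delta$ into its restrictions to the windows $[kT,(k+1)T)$. Let $d_k$ bound the $W$-norm of the zero-state response to the $k$th piece during its own window. By linearity and the decay estimate, on window $l$,
$$\|x\|_W\le d_l+\sum_{k<l}(1-\mu)^{(l-k-1)/2}d_k .$$
The coefficients of this convolution sum to at most $\nu$.

Completing squares in (1) gives $\frac d{dt}\|x\|_W^2\le\frac\alpha2\sum_{i<j}\|\delta_{ij}\|^2$. We may thus take $d_k^2=\alpha\int\sum_{i<j}\|\delta_{ij}\|^2$, integrated over window $k$. Young's convolution inequality gives the $\mathcal L_2$-gain bound. For admissible disturbances, $d_k\le n\sqrt{\alpha T}$.

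Next, let $z$ solve (1) without the innovation term, with the same inputs and $z(t_0)=x(t_0)=0$. Then $x-z$ solves the undisturbed system (1) with the additional right-hand side $-\bar C^\top\bar Cz$. Hence

$$\|x(t)-z(t)\|_W\le r_2\int_{t_0}^t\|z\|\,d\tau. \tag{6}$$

Since $\|z_i\|\le A(\bar\Gamma)$, we may also take $d_k=\sqrt n(\sqrt\kappa+r_2T)A(\bar\Gamma)$. This proves the upper bound in (ii).

*Lower bound.* Consider any state reachable by (2) from $0$. Approximate the disturbance by a piecewise constant one and apply the Lie–Trotter product formula. This reaches the state, to any desired accuracy, in some time $\tau$ with at most one active link at a time.

Apply these inputs to (1), accelerated by the factor $\alpha$, and use the graph $L_0$ afterwards. Condition A2.3 holds once $\tau/\alpha\le T/2$. By (6), the innovations change the state at time $\tau/\alpha$ by $O(1/\alpha)$. Hence $\liminf_{\alpha\to\infty}\gamma_\infty(\alpha)\ge A(\bar\Gamma)$. ∎

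### C. Proof of Theorem 2

*An inequality for the allowances.* We first show that, for $m\ge m'\ge1$,

$$g_{m+m'}-g_m-g_{m'}\ge\kappa\frac{mm'}{m+m'}(\rho_m+\rho_{m'}+1)^2. \tag{7}$$

Put $b=\sqrt\kappa$, $X=\rho_{m+1}=b(\rho_m+1)$ and $Y=b\rho_{m'}$. Since $\rho_{m+k}=X+b^m\rho_k$, the left side of (7) equals
$$\sum_{k=1}^{m'}(\rho_{m+k}^2-\rho_k^2)\ge m'X^2+2Xb^m\sum_{k=1}^{m'}\rho_k .$$
For $1\le k\le m'$, we have $\rho_{m'}=\rho_{m'+1-k}+b^{m'-k}\rho_k$, and so $Y\le b^m(\rho_{m'+1-k}+\rho_k)$. Summing over $k$ shows that the left side of (7) is at least $m'X(X+Y)$.

The quotient $X/m$ is the average of $b,\dots,b^m$. Thus $X/m\ge\rho_{m'+1}/m'\ge Y/m'$, which means $X\ge\frac m{m+m'}(X+Y)$. As $X+Y=b(\rho_m+\rho_{m'}+1)$, this proves (7).

*Geometry of a maximizing partition.* For disjoint sets $B,B'$ of sizes $m,m'$, write $d=c_B-c_{B'}$. Direct expansion gives

$$\begin{aligned}E_B+E_{B'}-E_{B\cup B'}&=\sum_{S\in\{B,B'\}}(c_S-c_{B\cup B'})^\top W_S(c_S-c_{B\cup B'})\\&=d^\top(W_B^{-1}+W_{B'}^{-1})^{-1}d\ \le\ \kappa\frac{mm'}{m+m'}\|d\|^2.\end{aligned} \tag{8}$$

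Let $\pi$ attain the maximum in (3), and let $B\in\pi$ have size $m\ge2$. Splitting off an agent $i\in B$ cannot increase the sum. Hence
$$E_{B\setminus\{i\}}+E_{\{i\}}-E_B\le g_m-g_{m-1}=\rho_m^2 .$$
By the first line of (8), the left side is at least $\|x_i-c_B\|^2$.

Merging two blocks $B,B'\in\pi$ cannot increase the sum either. Hence the left side of (8) is at least the left side of (7). Together, the two comparisons give

$$\|x_i-c_B\|\le\rho_{|B|}\quad(i\in B),\qquad \|c_B-c_{B'}\|\ge\rho_{|B|}+\rho_{|B'|}+1 \tag{9}$$

for all blocks $B\ne B'$ of $\pi$. The first inequality is trivial for singletons.

*Monotonicity.* Along (2), $U$ is a maximum of finitely many absolutely continuous functions. At almost every time, its derivative equals that of any function attaining the maximum. Links inside a block do not change any $E_B$, $B\in\pi$. An active link joining $i\in B$ to $j\in B'\ne B$ contributes
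$$-2d^\top(x_i-x_j-\delta_{ij})\le-2\|d\|\big(\|d\|-\rho_{|B|}-\rho_{|B'|}-1\big)\le0,$$
where $d=c_B-c_{B'}$ and both inequalities follow from (9). Thus $\dot U\le0$ almost everywhere.

By (7), $g$ is superadditive, so $U(0)=g_n$. If $x(0)=0$, the partition into singletons gives $\|x\|_W^2\le g_n$. The partition $\{\{i\},\mathcal V\setminus\{i\}\}$ gives $\|x_i\|^2\le g_n-g_{n-1}=\rho_n^2$. ∎

### D. Proof of Lemma 2

*Averaging* a set $S$ means replacing $x_i$ by $c_S$ for all $i\in S$. This map $\Pi_S$ is a $W$-orthogonal projection. It is the limit of holding an undisturbed path graph on $S$ for a long time. Hence $\mathcal R(B\cup Q)$ is invariant under $\Pi_S$ for $S\subseteq B\cup Q$.

For $v\in Q$, choose $\zeta\in\mathcal R(B)$ and $o\in B$ with $\zeta_o=y_v$. Starting from a state in which the agents of $B$ agree, perform the following cycle:

1. Add $\zeta$ to the state of $B$, using translation invariance.
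2. Average $\{o,v\}$.
3. Average $B$.

The cycle keeps the state in $\mathcal R(B\cup Q)$. Define $\xi_i=x_i$ on $B$ and $\xi_w=x_w-y_w$ on $Q$. Since $\zeta_o=y_v$ and $\sum_{i\in B}W_i\zeta_i=0$, the cycle acts on $\xi$ as $\Pi_B\Pi_{\{o,v\}}$.

A *sweep* consists of one cycle for each $v\in Q$, in a fixed order. Suppose a sweep lowers $\|\xi\|_W^2$ by $J$. Each of its $2|Q|$ projections moves $\xi$ by at most $\sqrt J$, and each $\xi_v$ coincides at some moment with some $\xi_o$, $o\in B$. So at the start of the sweep, $\|\xi_v-c_B\|\le4|Q|\sqrt J$ for all $v\in Q$.

The squared $W$-distance of $\xi$ from agreement on $B\cup Q$ was therefore at most $16\kappa|Q|^3J$, and the sweep lowers it by exactly $J$. Every sweep thus multiplies this squared distance by at most $1-1/(16\kappa|Q|^3)$, a factor independent of $B$. Starting from $x=0$, all components of $\xi$ converge to their conserved weighted mean, which is $c$. ∎

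### E. Proof of Theorem 3

It suffices to take $N=2$, since further coordinates can be decoupled. Agents not used in a construction remain isolated.

*Part (i).* We let two rings of agents slide past each other, an idea borrowed from counter-current separation in chemistry [19].

Suppose that $Re,Re'\in\mathcal K(B)$ for an orthonormal basis $e,e'$. Put $m=\lceil24/\varepsilon\rceil$, so that $25\le m\le25/\varepsilon$. Add $8m$ agents $v_k^+,v_k^-$, indexed by $k\in\mathbb Z/4m\mathbb Z$. In the basis $e,e'$, the inverse gain of $v_k^+$ is $\operatorname{diag}(\kappa,1)$ and that of $v_k^-$ is $\operatorname{diag}(1,\kappa)$.

Choose an odd integer $t$ with $|\varepsilon t-m|\le1$, fix a sign, and define for integer $k$
$$y_k=Re\quad(t/2-m<k<t/2),\qquad y_k=\pm Re'\quad(t/2<k<t/2+m),\qquad y_{k+2m}=-y_k .$$
By Lemma 2, we can give both $v_k^+$ and $v_k^-$ the value $y_k$. Here $c=0$, because the values on each ring sum to zero.

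At step $s=1,\dots,t$, average $v_k^+$ with $v_{k+s}^-$ for every $k$, and call their common value $z_s(k)$. With $z_0(k)=y_k$,
$$z_{s+1}(k)=Pz_s(k)+(I-P)z_s(k+1),\qquad P=\operatorname{diag}\Big(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2\Big).$$
Let $Z$ be a binomial random variable with parameters $t$ and $(1-\varepsilon)/2$. The two coordinates of $z_t(0)$ are $\mathbb E[e^\top y_Z]$ and $\mathbb E[e'^\top y_{t-Z}]$. Since $e'^\top y_{t-k}=\pm e^\top y_k$ for every $k$, we obtain
$$z_t(0)=\lambda R\,(e\pm e'),\qquad \lambda\ge1-2\Pr\big[Z\notin(t/2-m,\,t/2)\big].$$

The mean of $Z$ is within $1/2$ of the midpoint of this interval, and its variance is at most $t/4$. By Chebyshev's inequality, the probability is at most
$$\frac t{(m-1)^2}\le\frac{m(m+1)}{24(m-1)^2}<\frac1{20}.$$
Hence $\lambda\sqrt2>5/4$. Both signs use the same agents. So adding at most $200/\varepsilon$ agents replaces two orthogonal reachable vectors of length $R$ by two of length $5R/4$.

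Two agents with $W_i=I$ and one disturbed link provide every vector of length $1/2$. Iterating from this pair proves (i).

*Part (ii).* Let $a$ be the larger root of $a+2/a=\sqrt\kappa$, so that $a\ge\sqrt\kappa-1\ge11$. The eigenvalues of the matrices (4) lie in $[a^2/(a^2+2),\,a^2+2]$, and the ratio of these endpoints is $\kappa$. Thus Assumption 1 holds after a common scaling, which does not affect $A$. We have
$$M:=(W_++W_-)^{-1}W_+=\begin{bmatrix}1/2&1/(2a)\\a/4&1/2\end{bmatrix}.$$

Start with a set $B$ of four agents, one for each matrix in (4). These matrices sum to $(2a^2+4)I$. A constant unit disturbance on the link between the agents with $W_+$ and $W_-$ drives the latter to $M(1,0)^\top$. So $\mathcal K(B)$ contains a vector with $\|y\|_\infty=a/4$.

Now let $B$ be any set containing these four agents, and let $y\in\mathcal K(B)$. Suppose that $|y_1|\ge|y_2|$. Otherwise, exchange the coordinates and use $W'_\pm$. Add one agent $v$ with inverse gain $W_+$. Lemma 2 gives $x_v=c+y$ and $x_i=c$ on $B$, where
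$$\|c\|\le\frac{a^2+2}{2a^2+4}\|y\|\le\frac34\|y\|_\infty .$$
Average $v$ with the initial agent that has $W_-$. The result is $c+My$, whose second coordinate has modulus at least $(a/4-1/2-3/4)\|y\|_\infty$. By induction,

$$A(\bar\Gamma)\ge\Big(\frac{a-5}4\Big)^{n-3}. \tag{10}$$

Finally, $(a-5)/4\ge(\sqrt\kappa-6)/4\ge\sqrt\kappa/8$ for $\kappa\ge144$. ∎

### F. Proof of Theorem 4

*Part (i).* In a common orthonormal eigenbasis, (2) splits into $N$ scalar systems with weights $w_i\in[1,\kappa]$ and disturbances in $[-1,1]$. For one of them, put $w_Q=\sum_{i\in Q}w_i$ and
$$F(x)=\max_{Q\subseteq\mathcal V}\Big\{\sum_{i\in Q}w_ix_i-\tfrac12w_Q(w_{\mathcal V}-w_Q)\Big\}.$$
Let $Q$ be a maximizer, $i\in Q$ and $j\notin Q$. Comparison with $Q\setminus\{i\}$ and $Q\cup\{j\}$ gives
$$x_i\ge\tfrac12(w_{\mathcal V}-2w_Q+w_i),\qquad x_j\le\tfrac12(w_{\mathcal V}-2w_Q-w_j).$$
Hence $x_i-x_j\ge1$, and no link can increase $\sum_{i\in Q}w_ix_i$. As in the proof of Theorem 2, it follows that $F(x(t))\le F(0)=0$.

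Taking $Q=\{i\}$ and using symmetry under $x\mapsto-x$ gives $|x_i|\le\kappa(n-1)/2$. Summing squares over the coordinates proves the first bound.

For equal gains, rescale time in each scalar system so that all $w_i=1$. The lower bound is approached on a fixed path graph with the same constant unit disturbance on every link.

*Part (ii), step 1: expansion of a ball.* Let $\mathcal H$ be the orthogonal complement of the span of all common eigenvectors of $\Gamma'$ and $\Gamma''$. It is nonzero because the matrices do not commute. It is invariant under both matrices and contains no common eigenvector. We work in $\mathcal H$, with closed unit ball $\mathbb B$.

Link two agents with the same gain $\Gamma$ and values $y_1,y_2$ for one time unit, without disturbance. The first agent ends at $M_1y_1+M_2y_2$, where
$$M_1=\tfrac12(I+\mathrm e^{-2\Gamma}),\qquad M_2=I-M_1 .$$
These matrices are positive definite, have norm at most one, and have the same eigenvectors as $\Gamma$. Define $\mathcal T_\Gamma K=M_1K+M_2K$, which contains $K$.

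The support function of the convex set $\mathcal T_{\Gamma''}\mathcal T_{\Gamma'}\mathbb B$ at a unit vector $u\in\mathcal H$ is
$$\sum_{k,l=1}^2\|M_k'M_l''u\|\ge1,$$
because the four vectors sum to $u$. Equality would force all four to be multiples of $u$. Then $M_1''u=(M_1'+M_2')M_1''u$ would be a nonzero multiple of $u$, and consequently so would $M_1'u$. This would make $u$ a common eigenvector. By compactness, there is therefore $\varrho>1$ with

$$\mathcal T_{\Gamma''}\mathcal T_{\Gamma'}\mathbb B\supseteq\varrho\,\mathbb B. \tag{11}$$

Fix $\eta\in(0,\frac12)$ such that $\varrho_1:=(1-\eta)^2\varrho>1$.

*Step 2: realization in finite time.* A *design* consists of a set $B$ of agents with gains in $\{\Gamma',\Gamma''\}$, an output agent in $B$, and a graph signal on $B$ of finite duration $\tau$ with $\|L\|\le4$. Its *range* is the set of final values of the output agent in (2), from $x(0)=0$, over admissible $\mathcal H$-valued disturbances. The range is a compact, convex, symmetric subset of $\mathcal H$.

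Suppose the range contains a compact convex symmetric set $K$ with $\frac R2\mathbb B\subseteq K\subseteq2R\,\mathbb B$, where $R\ge\frac14$. We claim that adding four agents with gain $\Gamma\in\{\Gamma',\Gamma''\}$ yields a design whose range contains $(1-\eta)\mathcal T_\Gamma K$ and whose duration is $O(\tau+|B|^3)$. The implied constants in this step depend only on $\kappa$ and $\eta$.

Let $y_1,y_2\in K$. Apply the sweeps from the proof of Lemma 2 with targets $y_1,y_2,-y_1,-y_2$, so that $c=0$. The first step of each cycle is one run of the given design. By the uniform contraction factor, $O(1)$ sweeps bring the state within $W$-distance $\eta R/4$ of its limit.

Replace each averaging of a set $S$ by a path graph on $S$ held for a time $t$. Since this path has $\lambda_2\ge4/|S|^2$, Theorem 2 bounds the error of one replacement by
$$\mathrm e^{-4t/(\kappa|S|^2)}\sqrt{g_{|B|+4}}.$$
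These errors at most add up, because the flow is nonexpansive. As $\ln g_{|B|+4}=O(|B|)$, a choice $t=O(|B|^3)$ keeps their sum below $\eta R/4$.

Finally, link the first two new agents for one time unit, and take the first as the output agent. Its value is within $\eta R/2$ of $M_1y_1+M_2y_2$. The graph signal does not depend on $y_1,y_2$, so it defines a design. On unit vectors, the support function of its range is at least that of $\mathcal T_\Gamma K$ minus $\eta R/2$. The support function of $\mathcal T_\Gamma K$ is at least $R/2$, and the claim follows.

*Step 3: iteration.* Two agents with gain $\Gamma'$, linked for a time $\kappa$ under a constant disturbance $\delta$, produce the output $\frac12(I-\mathrm e^{-2\kappa\Gamma'})\delta$. The range of this design contains $\frac14\mathbb B$.

Apply the claim with $\Gamma'$ and $K=R\,\mathbb B$, and then with $\Gamma''$ and $K=(1-\eta)R\,\mathcal T_{\Gamma'}\mathbb B$. By (11), this multiplies the radius $R$ by $\varrho_1$. After $k$ repetitions, the design uses $4k+2$ agents with gain $\Gamma'$ and $4k$ with gain $\Gamma''$. Its range contains $\frac14\varrho_1^k\mathbb B$, and its duration $\tau_k$ grows at most exponentially in $k$. Taking $k=\lfloor(m-2)/4\rfloor$ proves the bound on $A(\bar\Gamma)$.

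Now run the $k$th design in (1), accelerated by $\alpha$ and followed by the graph $L_0$. Condition A2.3 holds if $\tau_k/\alpha\le T/2$. By (6) and Theorem 2, the innovations change the output by at most $r_2\tau_k\sqrt{g_{8k+2}}/\alpha$.

There are $\alpha_0\ge1$ and $\ell>1$, with $\ell$ independent of $r_2$ and $T$, such that $\alpha\ge\alpha_0\ell^k$ implies A2.3 and makes this change at most $1/8$. Then $\gamma_\infty(\alpha)\ge\varrho_1^k/8$. The choice
$$k=\min\big\{\lfloor(m-2)/4\rfloor,\ \lfloor\log_\ell(\alpha/\alpha_0)\rfloor\big\}$$
completes the proof. ∎

### G. Proof of Corollary 1

The upper bound is Theorem 2. By Theorem 4(i), $A_n(\kappa)\ge(n-1)/2$, so $\ln A_n(\kappa)\ge\frac14\ln n$ for $n\ge4$.

Theorem 3 gives $\ln A_n(\kappa)\ge\beta' n\ln\kappa-\beta''$ with absolute constants $\beta',\beta''>0$. For $\kappa\ge144$, this follows from part (ii). For $1<\kappa<144$, it follows from part (i), since $\varepsilon/\ln\kappa$ is bounded below on that interval. For $\kappa=1$, it is trivial. A convex combination of the two lower bounds, with sufficiently small weight on the second, absorbs $\beta''$. ∎

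## References

[1] N. Lorenz-Meyer, J. G. Rueda-Escobedo, J. A. Moreno, and J. Schiffer, "A robust consensus + innovations-based distributed parameter estimator," arXiv:2401.14158, 2024.

[2] S. Kar and J. M. F. Moura, "Consensus + innovations distributed inference over networks," *IEEE Signal Process. Mag.*, vol. 30, no. 3, 2013.

[3] I. Papusha, E. Lavretsky, and R. M. Murray, "Collaborative system identification via parameter consensus," in *Proc. American Control Conf.*, 2014.

[4] W. Chen, C. Wen, S. Hua, and C. Sun, "Distributed cooperative adaptive identification and control for a group of continuous-time systems with a cooperative PE condition via consensus," *IEEE Trans. Autom. Control*, vol. 59, no. 1, 2014.

[5] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[6] D. Bauso, L. Giarré, and R. Pesenti, "Consensus for switched networks with unknown but bounded disturbances," arXiv:math/0612834, 2006.

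[7] A. Garulli and A. Giannitrapani, "Analysis of consensus protocols with bounded measurement errors," *Syst. Control Lett.*, vol. 60, 2011.

[8] G. Shi and K. H. Johansson, "Multi-agent robust consensus: Convergence analysis and application," arXiv:1108.3226, 2011.

[9] D. R. Foight, M. Hudoba de Badyn, and M. Mesbahi, "Performance and design of consensus on matrix-weighted and time scaled graphs," arXiv:2006.04617, 2020.

[10] M. H. Trinh, D. V. Vu, Q. V. Tran, and H.-S. Ahn, "Matrix-scaled consensus," arXiv:2204.10723, 2022.

[11] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, pp. 307–310, 1996.

[12] H. H. Bauschke and T. T. Tung, "Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces," arXiv:2602.00544, 2026.

[13] D. Reem and Y. Censor, "On the boundedness of infinite products of relaxed projections: Perturbations resilience and dynamic string-averaging," arXiv:2607.25797, 2026.

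[14] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv:1901.07516, 2019.

[15] B. Chazelle, "The total s-energy of a multiagent system," arXiv:1004.1447, 2010.

[16] A. Olshevsky and J. N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," arXiv:1104.0454, 2011.

[17] B. Kirchheim, E. Kopecká, and S. Müller, "Do projections stay close together?" *J. Math. Anal. Appl.*, vol. 350, 2009.

[18] K. N. Chueh, C. C. Conley, and J. A. Smoller, "Positively invariant regions for systems of nonlinear diffusion equations," *Indiana Univ. Math. J.*, vol. 26, 1977.

[19] L. C. Craig, "Identification of small amounts of organic compounds by distribution studies. II. Separation by counter-current distribution," *J. Biol. Chem.*, vol. 155, 1944.
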